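\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\C{\mathcal{C}}
\def\F{\mathcal{F}}
\def\Reg{\mathcal{R}}
\def\one{\mathbf{1}}
\def\zero{\mathbf{0}}
\def\abf{\mathbf{a}}
\def\g{\mathbf{g}}
\def\hbf{\mathbf{h}}
\def\mbf{\mathbf{m}}
\def\pbf{\mathbf{p}}
\def\sbf{\mathbf{s}}
\def\ubf{\mathbf{u}}
\def\vbf{\mathbf{v}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\xib{\boldsymbol{\xi}}

\begin{document}
\title{Online Non-monotone Submodular Maximization:\\ The $1/e$-Regret Bound from Two Finite Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
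\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of \citet{zhang2023}: their algorithm \textbf{Meta-MFW} has $1/e$-regret $O(\sqrt T)$ for non-monotone DR-submodular rewards on a down-closed convex set. The algorithm, the hypotheses and the constants are unchanged. The proof rests on two deterministic finite sums. The first reads each gradient at the end of its step, so that the discretization error has a sign and telescopes. The second bounds the total lag of a moving average. No variance is estimated, because all directions of a round are chosen before any of its samples is drawn. The same estimate gives the guarantee of \textbf{Mono-MFW} and the $O(T^{8/9})$ rate of \textbf{Bandit-MFW}. The first sum alone recovers the later result that one gradient per round suffices for $O(\sqrt T)$ regret, without a surrogate potential or an integral.
\end{abstract}

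\section{Introduction}
DR-submodular functions model diminishing returns in continuous variables. In applications such as revenue maximization they need not be monotone, and they often arrive one at a time, each after the learner has acted. For down-closed convex constraints, \citet{zhang2023} were the first to obtain $1/e$-regret $O(\sqrt T)$. Their Theorem~1 is an explicit regret bound for \textbf{Meta-MFW}, which builds each action in $K$ steps and trains one online linear oracle per step on a moving average of stochastic gradients.

Their proof shows that this average is close to the true gradient in mean square. It imports a variance reduction lemma, separates the error by Young's inequality with a tuned parameter, and carries it through a recursion obtained from a second-order expansion. The one-shot and bandit theorems repeat the argument, with an additional analysis of sampling without replacement.

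Mean-square accuracy is more than the theorem needs. The estimation error occurs only in inner products with vectors that are fixed before the samples are drawn, so only its conditional mean matters. That mean is the lag of a moving average behind a slowly varying deterministic sequence.

This paper contributes the following.
\begin{enumerate}
\item We prove Theorem~1 of \citet{zhang2023} as stated, with no imported result. The tools are concavity on a segment, the triangle and Cauchy--Schwarz inequalities, and linearity of expectation. Appendices~\ref{app:lag} and~\ref{app:meta} contain the whole proof.
\item The proof allows arbitrary dependence among the samples of a round. Hence \textbf{Mono-MFW} and \textbf{Bandit-MFW} are instances of \textbf{Meta-MFW} and need no recursion of their own.
\item If one only wants some algorithm with $1/e$-regret $O(\sqrt T)$, then Lemma~\ref{lem:path} and one expectation suffice. This version uses one oracle, one gradient per round and no smoothness (Proposition~\ref{prop:single}).
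\end{enumerate}

\subsection{Related Work}
We review the earlier arguments and indicate what we take from each.

\noindent\textbf{Monotone Setting:}
Assigning an online learner to each greedy step goes back to \citet{streeter2008}, and to \citet{chen2018online} in the continuous case. \citet{chen2018projection} added the moving average studied by \citet{mokhtari2020}. \citet{zhang2019} introduced the random permutations of blocks used for one-shot and bandit feedback. \citet{zhang2022} obtained the ratio $1-1/e$ from a single gradient, sampled at a random point of a path.

\noindent\textbf{Non-Monotone Setting:}
The update rule and the ratio $1/e$ come from the measured continuous greedy of \citet{feldman2011}; see \citet{bian2017continuous} for DR-submodular functions. Inequality~\eqref{eq:compare} and the geometric weights in Lemma~\ref{lem:path} belong to that line of work, and also appear in \citet{zhang2023}. \citet{thang2021} gave the first sublinear $1/e$-regret.

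Two later papers are closest to ours. \citet{pedramfar2024unified} delete the moving average and pass unbiased samples directly to the oracles, also within permuted blocks. We use their observation that zero-mean noise can be left to the oracles, whose roots are in \citet{flaxman2005}. \citet{lu2026} use a single oracle and play $\one-e^{-\vbf}$. They define a surrogate potential by an integral, differentiate it, integrate by parts, and invoke the regret transfer theorem of \citet{pedramfar2024linear}. Theirs is the simplest earlier proof we know that $1/e$-regret $O(\sqrt T)$ is attainable. Both papers change the algorithm, so neither proves the bound for \textbf{Meta-MFW}.

Other algorithms now reach larger ratios through more elaborate inequalities: $0.4013$ with feasible queries \citep{aggarwal2026feasible}, and $4/9$ \citep{aggarwal2026geometry} and $2\sqrt3-3$ \citep{aggarwaldu2026} with queries anywhere in the cube. We claim no new ratio and no new best rate. The two steps that we have not seen in this literature are the telescoping of the discretization error and the treatment of the moving average through its lag alone. Table~\ref{tab:proofs} compares the proofs.

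\begin{table}[t]
\centering\small
\renewcommand\arraystretch{1.3}
\caption{Proofs of $1/e$-regret $O(\sqrt T)$. All use a form of inequality~\eqref{eq:compare}; the last column lists what else they use.}
\label{tab:proofs}
\begin{tabular}{l|l|p{6.6cm}}
\toprule
\textbf{Proof}&\textbf{Algorithm}&\textbf{Further ingredients}\\
\midrule
\citet{zhang2023}&Meta-MFW&second-order expansion, weighted recursion, imported variance lemma, Young's inequality\\
\citet{pedramfar2024unified}&no moving average&Frank--Wolfe bound for smooth functions\\
\citet{lu2026}&single oracle&integral potential, its gradient, integration by parts, regret transfer theorem\\
\midrule
Theorem~\ref{thm:meta}&Meta-MFW&two finite sums\\
Proposition~\ref{prop:single}&single oracle&one finite sum\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
\noindent\textbf{Notation:}
Inequalities between vectors, powers of vectors and the product $\odot$ are coordinatewise. The norm is Euclidean, and $[K]=\{1,\dots,K\}$. A set $\C\subseteq[0,1]^n$ containing $\zero$ is down-closed if $\zero\le\x\le\y\in\C$ implies $\x\in\C$. Write $r=\max_{\x\in\C}\|\x\|$ and $D=\mathrm{diam}(\C)$. Then $r\le D\le\sqrt2\,r$, because $\zero\in\C$ and points of $\C$ have nonnegative inner products. For an integer $K\ge1$ put
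\[
\rho=1-\frac1K,\qquad w_k=\frac{\rho^{K-k}}{K}\quad(k\in[K]),
\]
with $0^0=1$. Note that $0\le w_k\le 1/K$ and $\rho^{K-1}\ge1/e$.

\noindent\textbf{DR-Submodularity:}
We call a differentiable $f:[0,1]^n\to\R_+$ DR-submodular if $\x\le\y$ implies $\nabla f(\x)\ge\nabla f(\y)$. Its derivative along a nonnegative direction is then nonincreasing. So $f$ is concave on every segment with comparable endpoints \citep{bian2017guaranteed}, and
\begin{equation}\label{eq:tangent}
f(\y)\le f(\x)+\langle\nabla f(\x),\y-\x\rangle\qquad\text{whenever }\x\le\y\text{ or }\y\le\x.
\end{equation}

\noindent\textbf{Smoothness:}
The function $f$ is $L_0$-smooth if $\nabla f$ is $L_0$-Lipschitz on $[0,1]^n$.

\noindent\textbf{Problem Setting and $1/e$-regret:}
The rewards $f_1,\dots,f_T$ are fixed in advance. In round $t$ the learner plays $\y_t\in\C$ and only then receives information about $f_t$. With $\x^*$ a maximizer of $\sum_tf_t$ on $\C$, we write
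\[
\Reg(T)=\frac1e\sum_{t=1}^Tf_t(\x^*)-\sum_{t=1}^T\E f_t(\y_t),
\qquad
G=\sup_{t\in[T],\,\x\in\C}\|\nabla f_t(\x)\|.
\]
The number $G$ is finite for smooth rewards. An online linear oracle outputs a point $\vbf_t$ of its domain and then receives a vector $\hbf_t$. Its regret against $\z$ is $\sum_t\langle\hbf_t,\z-\vbf_t\rangle$.

\section{Algorithms and Main Results}
\subsection{Online Maximization with Full Information}\label{sec:meta}
Algorithm~\ref{alg:meta} restates \textbf{Meta-MFW}. The two assumptions below are those of \citet{zhang2023}.

\begin{algorithm}[ht]
\caption{\textbf{Meta-MFW} \citep{zhang2023}}\label{alg:meta}
\begin{algorithmic}[1]
\STATE \textbf{Input:} online linear oracles $\mathcal E^{(1)},\dots,\mathcal E^{(K)}$ on $\C$; weights $\eta_1,\dots,\eta_K$.
\FOR{$t=1,\dots,T$}
\STATE Set $\x_t^{(0)}=\g_t^{(0)}=\zero$ and take the output $\vbf_t^{(k)}$ of each $\mathcal E^{(k)}$.
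\STATE For $k=1,\dots,K$, set $\x_t^{(k)}=\x_t^{(k-1)}+\frac1K\vbf_t^{(k)}\odot(\one-\x_t^{(k-1)})$.
\STATE Play $\y_t=\x_t^{(K)}$.
\FOR{$k=1,\dots,K$}
\STATE Draw the sample $\sbf_t^{(k)}=\widetilde\nabla f_t(\x_t^{(k)})$ and set $\g_t^{(k)}=(1-\eta_k)\g_t^{(k-1)}+\eta_k\sbf_t^{(k)}$.
\STATE Send $\hbf_t^{(k)}=(\one-\x_t^{(k)})\odot\g_t^{(k)}$ to $\mathcal E^{(k)}$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{ass:main}\
\begin{enumerate}
\item[(i)] $\C\subseteq[0,1]^n$ is compact, convex and down-closed, and $\zero\in\C$.
\item[(ii)] Every $f_t:[0,1]^n\to\R_+$ is DR-submodular and $L_0$-smooth.
\item[(iii)] After $t$ rounds, every oracle has regret at most $M_0\sqrt t$. We need this only in expectation, against each fixed point.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:noise}
Given the query point $\x$ and the past, the response $\widetilde\nabla f_t(\x)$ has mean $\nabla f_t(\x)$ and mean squared error at most $\sigma^2$.
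\end{assumption}

\begin{theorem}[Theorem 1 of \citealp{zhang2023}; proof in Appendix~\ref{app:meta}]\label{thm:meta}
Let Assumptions~\ref{ass:main} and~\ref{ass:noise} hold, and let $\eta_k=2/(k+3)^{2/3}$. For all $K,T\ge1$, Algorithm~\ref{alg:meta} satisfies
\[
\Reg(T)\le M_0\sqrt T+L_0r^2\frac{T}{2K}+\frac r2(3N_0+1)\frac{T}{K^{1/3}},
\]
where $N_0=\max\{4^{2/3}\max_{t}\|\nabla f_t(\x_t^{(1)})\|^2,\ 4\sigma^2+6(L_0r)^2\}$. In particular, $K=\lceil T^{3/2}\rceil$ gives $\Reg(T)=O(\sqrt T)$.
\end{theorem}

The quantity $N_0$ depends on the run through $\x_t^{(1)}$, and we prove the inequality for every value it can take. The theorem follows by comparing constants from the next bound, in which $\sigma$ does not appear. Let $\F_t$ be the history up to and including the outputs $\vbf_t^{(1)},\dots,\vbf_t^{(K)}$.

\begin{proposition}[Proof in Appendix~\ref{app:meta}]\label{prop:general}
Let Assumption~\ref{ass:main} hold, and let $0<\eta\le\eta_k\le1$ for all $k$. Run Algorithm~\ref{alg:meta} with any integrable samples such that $\|\E(\sbf_t^{(k)}\mid\F_t)-\nabla f_t(\x_t^{(k)})\|\le\beta$. Then
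\[
\Reg(T)\le M_0\sqrt T+\frac{L_0r^2\,T}{K}+\frac{D(G+L_0r)\,T}{\eta K}+D\beta T .
\]
\end{proposition}

\begin{remark}
We take $\beta=0$ everywhere except in Section~\ref{sec:bandit}. The variance affects the bound only through $M_0$. For example, projected gradient ascent \citep{zinkevich2003} meets Assumption~\ref{ass:main}(iii) with $M_0=O(DB)$ if $\E\|\hbf_t^{(k)}\|^2\le B^2$. Under Assumption~\ref{ass:noise}, convexity of $\|\cdot\|^2$ allows $B^2=G^2+\sigma^2$.
\end{remark}

\begin{remark}
The proof in the arXiv version of \citet{zhang2023} pairs $\hbf_t^{(k)}$ with $\vbf_t^{(k+1)}$, whereas the algorithm sends it to the oracle that produced $\vbf_t^{(k)}$. We analyze the algorithm as printed.
\end{remark}

\subsection{Online Maximization with One Gradient per Round}\label{sec:mono}
\textbf{Mono-MFW} splits the $T=QK$ rounds into $Q$ blocks of length $K$ and performs one iteration of Algorithm~\ref{alg:meta} per block. It plays $\x_q^{(K)}$ throughout block $q$. Its samples are $\sbf_q^{(k)}=\widetilde\nabla f_{t_q^{(k)}}(\x_q^{(k)})$, where $t_q^{(1)},\dots,t_q^{(K)}$ is a fresh uniformly random ordering of the block.

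\begin{theorem}[Theorem 2 of \citealp{zhang2023}; proof in Appendix~\ref{app:mono}]\label{thm:mono}
Let Assumptions~\ref{ass:main} and~\ref{ass:noise} hold. Let $\eta_k=2/(k+3)^{2/3}$ for $k\le K/2+1$, and $\eta_k=1.5/(K-k+2)^{2/3}$ otherwise. Then \textbf{Mono-MFW} satisfies
\[
\Reg(T)\le 2D(N_1+1)QK^{2/3}+\frac{L_0r^2}{2}Q+M_0K\sqrt Q,
\]
where
\[
N_1=\max\bigl\{5^{2/3}G^2,\ 8(\sigma^2+G^2)+32(2G+L_0r)^2,\ 4.5(\sigma^2+G^2)+\tfrac73(2G+L_0r)^2\bigr\}.
\]
\end{theorem}

The choice $K=T^{3/5}$ gives $O(T^{4/5})$. \citet{lu2026} do better by using one direction for the whole path and sampling one point on it. The following is a finite version of their method.

\begin{proposition}[Proof in Appendix~\ref{app:mono}]\label{prop:single}
Let Assumptions~\ref{ass:main} and~\ref{ass:noise} hold, with smoothness replaced by $G<\infty$. In round $t$, take $\vbf_t$ from a single oracle, put $\x_t^{(k)}=\one-(\one-\vbf_t/K)^k$, and play $\y_t=\x_t^{(K)}$. Then draw $k\in[K]$ uniformly and send the oracle
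\[
\hbf_t=\rho^{K-k}\,(\one-\x_t^{(k-1)})\odot\widetilde\nabla f_t(\x_t^{(k)}).
\]
This algorithm satisfies $\Reg(T)\le M_0\sqrt T+2GrT/K$.
\end{proposition}

\begin{remark}
Only three points of the path are computed, each in closed form. We may therefore take $K=T$, which gives $\Reg(T)\le M_0\sqrt T+2Gr$.
\end{remark}

\subsection{Online Maximization with Bandit Feedback}\label{sec:bandit}
The learner now sees only $f_t(\y_t)$. Let $B^n$ and $S^{n-1}$ be the unit ball and the unit sphere.

\begin{assumption}\label{ass:bandit}
For some $r_0>0$ we have $r_0(B^n\cap\R_+^n)\subseteq\C$, and every $f_t$ is at most $M_1$ on $\C$.
\end{assumption}

Fix $0<\delta<r_0/(\sqrt n+1)$, and put
\[
\alpha=(\sqrt n+1)\delta/r_0,\qquad \C'=(1-\alpha)\C+\delta\one,\qquad \phi(\z)=\delta\one+(1-\delta)\z .
\]
\textbf{Bandit-MFW} uses $Q$ blocks of length $L=T/Q\ge K$, and $K$ oracles on $\C'$. In block $q$ it builds points $\tilde\x_q^{(k)}$ as in Algorithm~\ref{alg:meta} from the directions $\phi^{-1}(\vbf_q^{(k)})$, and sets $\x_q^{(k)}=\phi(\tilde\x_q^{(k)})$. It orders the block uniformly at random. In round $t_q^{(k)}$, for $k\in[K]$, it explores by playing $\x_q^{(k)}+\delta\xib_q^{(k)}$, with $\xib_q^{(k)}$ independent and uniform on $S^{n-1}$. In the other rounds it plays $\x_q^{(K)}$. Oracle $k$ receives $(\one-\tilde\x_q^{(k)})\odot\g_q^{(k)}$, where $\g_q^{(k)}$ is the moving average of the samples
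\[
\sbf_q^{(k)}=\frac n\delta\,f_{t_q^{(k)}}\bigl(\x_q^{(k)}+\delta\xib_q^{(k)}\bigr)\,\xib_q^{(k)} .
\]

\begin{theorem}[Proof in Appendix~\ref{app:bandit}]\label{thm:bandit}
Let Assumptions~\ref{ass:main} and~\ref{ass:bandit} hold, and let $\eta_k=2/(k+3)^{2/3}$. Then \textbf{Bandit-MFW} satisfies
\[
\Reg(T)\le M_0L\sqrt Q+\frac{L_0r^2\,T}{K}+\frac{3D(G+L_0r)\,T}{2K^{1/3}}+M_1KQ+C\delta T,
\]
where $C=L_0D+G\bigl((\sqrt n+1)r/r_0+\sqrt n\bigr)$.
\end{theorem}

\begin{remark}
The constants here differ from those in Theorem~3 of \citet{zhang2023}; in particular, $C$ contains $L_0D$. Their parameters $L=T^{7/9}$, $K=T^{2/3}$ and $\delta=\Theta(T^{-1/9})$ give their rate $O(T^{8/9})$ when $M_0$ is treated as a constant, as it is there. If we instead charge $M_0=O(DnM_1/\delta)$ for gradient ascent, then $L=T^{1/2}$, $K=T^{3/8}$ and $\delta=\Theta(T^{-1/8})$ give $O(T^{7/8})$. Other algorithms have better rates \citep{pedramfar2024unified,lu2026}.
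\end{remark}

\section{Conclusion}
The regret bound of \textbf{Meta-MFW} follows from a telescoping sum along its path and a sum of the lags of its moving average. Randomness enters only through linearity of expectation, so the same estimate covers the one-shot and bandit algorithms. When the algorithm may be changed, the first sum is enough for $1/e$-regret $O(\sqrt T)$.

\appendix
\section{The Lag of a Moving Average}\label{app:lag}
This deterministic lemma takes the place of variance reduction.

\begin{lemma}\label{lem:lag}
Let $\abf_0,\dots,\abf_K\in\R^n$ satisfy $\|\abf_0\|+\sum_{k=1}^K\|\abf_k-\abf_{k-1}\|\le V$. Let $\mbf_0=\zero$ and $\mbf_k=(1-\eta_k)\mbf_{k-1}+\eta_k\abf_k$, where $0<\eta\le\eta_k\le1$. Then $S=\sum_{k=1}^K\|\abf_k-\mbf_k\|$ satisfies $S+V\le V/\eta$.
\end{lemma}
\begin{proof}
Since $\abf_k-\mbf_k=(1-\eta_k)(\abf_k-\mbf_{k-1})$, we have
\[
\|\abf_k-\mbf_k\|\le(1-\eta)\bigl(\|\abf_{k-1}-\mbf_{k-1}\|+\|\abf_k-\abf_{k-1}\|\bigr).
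\]
Summing over $k$ gives $S\le(1-\eta)(S+V)$, that is, $\eta(S+V)\le V$.
\end{proof}

\section{Proofs in Section~\ref{sec:meta}}\label{app:meta}
\subsection{An Inequality for the Update Rule}

\begin{lemma}\label{lem:path}
Let $\C$ satisfy Assumption~\ref{ass:main}(i), let $f:[0,1]^n\to\R_+$ be DR-submodular, and let $\z,\vbf_1,\dots,\vbf_K\in\C$. Starting from $\x_0=\zero$, put
\[
\ubf_k=\one-\x_k,\qquad \x_k=\x_{k-1}+\tfrac1K\,\vbf_k\odot\ubf_{k-1},\qquad \abf_k=\nabla f(\x_k).
\]
Then every $\x_k$ lies in $\C$, and
\begin{equation}\label{eq:path}
\frac1ef(\z)-f(\x_K)\le\sum_{k=1}^Kw_k\langle\ubf_{k-1}\odot\abf_k,\ \z-\vbf_k\rangle+\frac1K\langle\abf_0-\abf_K,\z\rangle .
\end{equation}
\end{lemma}
\begin{proof}
From $\ubf_k=\ubf_{k-1}\odot(\one-\vbf_k/K)$ we get $\rho^k\one\le\ubf_k\le\ubf_{k-1}\le\one$. Hence $\zero\le\x_k\le\frac1K\sum_{j=1}^K\vbf_j\in\C$, so $\x_k\in\C$.

Consider the point $\pbf=\x_k+\ubf_k\odot\z=\z+\x_k\odot(\one-\z)$. As $\zero\le\x_k\le(1-\rho^k)\one$, we can write $\pbf=\rho^k\z+(1-\rho^k)\z'$ with $\z\le\z'\le\one$. Concavity on the segment from $\z$ to $\z'$, the bound $f(\z')\ge0$, and then \eqref{eq:tangent} give
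\begin{equation}\label{eq:compare}
\rho^kf(\z)\le f(\pbf)\le f(\x_k)+\langle\abf_k,\ubf_k\odot\z\rangle\qquad(0\le k\le K).
\end{equation}
Next, apply \eqref{eq:tangent} at the \emph{end} of step $k$:
\[
0\le f(\x_k)-f(\x_{k-1})-\tfrac1K\langle\abf_k,\ubf_{k-1}\odot\vbf_k\rangle .
\]
Add $1/K$ times \eqref{eq:compare} with index $k-1$, and multiply by $\rho^{K-k}$. The result is
\begin{align*}
\frac{\rho^{K-1}}{K}f(\z)\le{}&\rho^{K-k}f(\x_k)-\rho^{K-k+1}f(\x_{k-1})+w_k\langle\ubf_{k-1}\odot\abf_k,\z-\vbf_k\rangle\\
&+w_k\langle\abf_{k-1}-\abf_k,\ubf_{k-1}\odot\z\rangle .
\end{align*}
DR-submodularity gives $\abf_{k-1}-\abf_k\ge\zero$, so the last term is at most $\frac1K\langle\abf_{k-1}-\abf_k,\z\rangle$. Now sum over $k$. Both this bound and the values of $f$ telescope. Since $f(\x_0)\ge0$, $f(\z)\ge0$ and $\rho^{K-1}\ge1/e$, we obtain \eqref{eq:path}.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:general} and Theorem~\ref{thm:meta}}

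\begin{proof}[Proof of Proposition~\ref{prop:general}]
Fix $t$ and use the notation of Lemma~\ref{lem:path} with $f=f_t$, $\z=\x^*$ and $\vbf_k=\vbf_t^{(k)}$. All of $\vbf_k,\x_k,\ubf_k,\abf_k$ are $\F_t$-measurable. By smoothness, $\|\abf_k-\abf_{k-1}\|\le L_0r/K$. So the last term of \eqref{eq:path} is at most $L_0r^2/K$, and Lemma~\ref{lem:lag} applies with $V=G+L_0r$.

Let $\bar\g_k=\E(\g_t^{(k)}\mid\F_t)$. By linearity, $\bar\g_k$ obeys the same recursion as $\mbf_k$, with inputs that differ by at most $\beta$. Hence $\|\bar\g_k-\mbf_k\|\le\beta$. The vector in \eqref{eq:path} differs from the mean feedback by
\[
\ubf_{k-1}\odot\abf_k-\E(\hbf_t^{(k)}\mid\F_t)=(\ubf_{k-1}-\ubf_k)\odot\abf_k+\ubf_k\odot(\abf_k-\bar\g_k).
\]
The entries of $\ubf_{k-1}-\ubf_k$ lie in $[0,1/K]$, so this difference has norm at most $G/K+\|\abf_k-\mbf_k\|+\beta$. By Lemma~\ref{lem:lag}, these $K$ norms sum to at most $G+S+K\beta\le V/\eta+K\beta$. Since $w_k\le1/K$ and $\|\x^*-\vbf_k\|\le D$, inequality \eqref{eq:path} yields
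\[
\frac1ef_t(\x^*)-f_t(\y_t)\le\sum_{k=1}^Kw_k\,\E\bigl(\langle\hbf_t^{(k)},\x^*-\vbf_t^{(k)}\rangle\bigm|\F_t\bigr)+\frac{L_0r^2}{K}+\frac{DV}{\eta K}+D\beta .
\]
Take expectations and sum over $t$. Oracle $k$ contributes at most $w_kM_0\sqrt T$, and $\sum_kw_k\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:meta}]
It remains to compare constants. Let $\nu=\sqrt{N_0}$, evaluated on any run. The definition of $N_0$ and $D\le\sqrt2\,r$ give
\[
L_0r\le\frac{\nu}{\sqrt6}\le\frac\nu2,\qquad
G\le\max_t\|\nabla f_t(\x_t^{(1)})\|+L_0D\le\bigl(4^{-1/3}+3^{-1/2}\bigr)\nu\le\frac54\nu .
\]
As $\sqrt3\,\nu\le(3N_0+1)/2$, it suffices to prove the bound with last term $\sqrt3\,r\nu T/K^{1/3}$.

For $K\le8$ this holds for any feasible play, because each round contributes at most
\[
\tfrac1e\bigl(f_t(\x^*)-f_t(\y_t)\bigr)\le GD/e\le\sqrt3\,r\nu/2 .
\]
For $K\ge9$, use Proposition~\ref{prop:general} with $\beta=0$ and $\eta=2/(K+3)^{2/3}$. Here
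\[
\frac1{\eta K}=\frac{(1+3/K)^{2/3}}{2K^{1/3}}\le\frac{1+2/K}{2K^{1/3}}\le\frac{11}{18K^{1/3}} .
\]
The bound of the proposition therefore exceeds $M_0\sqrt T+L_0r^2T/(2K)$ by
\[
\frac{L_0r^2\,T}{2K}+\frac{D(G+L_0r)\,T}{\eta K}
\le\Bigl(\frac1{16}+\sqrt2\cdot\frac74\cdot\frac{11}{18}\Bigr)\frac{r\nu T}{K^{1/3}}
\le\frac{\sqrt3\,r\nu T}{K^{1/3}} .\qedhere
\]
\end{proof}

\section{Proofs in Section~\ref{sec:mono}}\label{app:mono}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
Let $\bar f_q$ be the average of the rewards in block $q$. The path is fixed before the ordering is drawn, and each $t_q^{(k)}$ is uniform on the block. Thus $\E(\sbf_q^{(k)}\mid\F_q)=\nabla\bar f_q(\x_q^{(k)})$. So \textbf{Mono-MFW} is Algorithm~\ref{alg:meta} on $\bar f_1,\dots,\bar f_Q$ with $\beta=0$, and $\Reg(T)$ is $K$ times the regret in that game.

All weights lie in $[\eta,1]$ for $\eta=2/(K+3)^{2/3}$; for $k>K/2+1$ this follows from $2\le K-k+2\le(K+1)/2$. Also $1/\eta\le\frac32K^{2/3}$. Proposition~\ref{prop:general} and $r\le D$ give
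\begin{align*}
\Reg(T)&\le M_0K\sqrt Q+L_0r^2Q+\tfrac32D(G+L_0r)QK^{2/3}\\
&\le M_0K\sqrt Q+\tfrac12L_0r^2Q+2D(G+L_0r)QK^{2/3}.
\end{align*}
Finally, $G+L_0r\le\sqrt{N_1}\le N_1+1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
The points $\x_t^{(k)}$ form the path of Lemma~\ref{lem:path} with all directions equal to $\vbf_t$. Given the history $\F_t$ up to and including $\vbf_t$, the mean of $\hbf_t$ is $\sum_kw_k\,\ubf_{k-1}\odot\abf_k$. Hence \eqref{eq:path} gives
\[
\tfrac1ef_t(\x^*)-f_t(\y_t)\le\E\bigl(\langle\hbf_t,\x^*-\vbf_t\rangle\bigm|\F_t\bigr)+2Gr/K .
\]
Take expectations and sum over $t$.
\end{proof}

\section{Proofs in Section~\ref{sec:bandit}}\label{app:bandit}
Only here do we use an outside result, the one-point identity of \citet{flaxman2005}. If $f$ is continuously differentiable on $\x+\delta B^n$, then, for the uniform distributions,
\begin{equation}\label{eq:onepoint}
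\frac n\delta\,\E_{\xib\sim S^{n-1}}\bigl(f(\x+\delta\xib)\,\xib\bigr)=\E_{\xib\sim B^n}\nabla f(\x+\delta\xib).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:bandit}]
For $\xib\in B^n$, the vector $\delta(\one+\xib)/\alpha$ is nonnegative and has norm at most $r_0$, so it lies in $\C$. By convexity, $\C'+\delta B^n\subseteq\C$. Since $r_0\le1$, we have $\alpha\ge\delta$. Hence $\widetilde\C=\phi^{-1}(\C')=\frac{1-\alpha}{1-\delta}\,\C$ is a down-closed convex subset of $\C$. By Lemma~\ref{lem:path} every $\tilde\x_q^{(k)}$ lies in $\widetilde\C$, so all plays are feasible.

Let $\bar f_q$ be the block average and $F_q=\bar f_q\circ\phi$. This function is nonnegative, DR-submodular and $L_0$-smooth on $[0,1]^n$, and $\|\nabla F_q\|\le G$ on $\widetilde\C$. The map $\phi$ multiplies differences by $1-\delta$. So the points $\tilde\x_q^{(k)}$ are those of Algorithm~\ref{alg:meta} for $F_1,\dots,F_Q$ on $\widetilde\C$, with samples $(1-\delta)\sbf_q^{(k)}$ and unchanged oracle regrets. By \eqref{eq:onepoint} and smoothness, the conditional mean of such a sample is within $\beta=L_0\delta$ of $(1-\delta)\nabla\bar f_q(\x_q^{(k)})=\nabla F_q(\tilde\x_q^{(k)})$.

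Apply Proposition~\ref{prop:general} with $\eta=2/(K+3)^{2/3}$ and multiply by $L$. For the point $\x'=(1-\alpha)\x^*+\delta\one$ of $\C'$ we get
\[
\frac1e\sum_{t=1}^Tf_t(\x')-L\sum_{q=1}^Q\E\bar f_q(\x_q^{(K)})
\le M_0L\sqrt Q+\frac{L_0r^2\,T}{K}+\frac{3D(G+L_0r)\,T}{2K^{1/3}}+L_0D\delta T .
\]
Replacing $\x'$ by $\x^*$ costs at most $G(\alpha r+\sqrt n\,\delta)$ per round. Each of the $KQ$ exploration rounds earns at most $M_1$ less than $\x_q^{(K)}$ would. Adding these two losses proves the theorem.
\end{proof}

\end{document}
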